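\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\SSet}{\mathcal S}
\newcommand{\Eq}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cad}{\geq_{CAD}}
\newcommand{\ccad}{\geq_{cCAD}}
\newcommand{\scad}{\geq_{sCAD}}

\title{\textsc{Disagreement and Similarity of Information:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

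\begin{abstract}
Basak, Deb and Kuvalekar compare exchangeable distributions of finitely many
signals that share a marginal. They show that one is higher in their
Concentration Along the Diagonal (CAD) order exactly when it retains all
symmetric pure equilibria of the other in every affine private-value
coordination game with two actions. We give a short proof. Once incentives are
written in terms of the probability of disagreeing with another player,
sufficiency is immediate and one test game gives necessity. The same argument
proves their common-value theorem on cutoff equilibria, in which marginals are
fixed state by state and necessity assumes affinely independent posteriors.
There, one linear system replaces a separation lemma, a continuity argument and
a two-case construction.
\end{abstract}

\section{Introduction}

People who take their news from the same feed can guess what their neighbors
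have read. A depositor who sees an alarming post about her bank may therefore
expect others to withdraw, and withdraw herself. Which changes in the joint
distribution of information make such conformity easier to sustain?
\citet{BDKa}, henceforth BDK, answer this question with their Concentration
Along the Diagonal (CAD) orders. The purpose of this paper is to give a simpler
proof of their answer. A private-value variant of their bank-run example contains the idea.

\subsection*{\small Disagreement and Coordination: An example}

Each of two depositors privately knows her type
$s\in\{-\frac12,\frac12,\frac32\}$ and chooses to stay or to run. Running pays
$0$. Staying pays $s$, less a loss of $1$ if the other depositor runs. Type
$-\frac12$ always runs and type $\frac32$ always stays, so only type $\frac12$
has a real decision to make. Whichever action she plans to take, its advantage
over the other action is
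\[
\tfrac12-\Pr(\text{the other depositor does the opposite}).
\]
If the middle type is meant to run, only type $\frac32$ does the opposite. The
large run is thus an equilibrium exactly when
$\Pr(s_j=\frac32\mid s_i=\frac12)\le\frac12$. If she is meant to stay, only
type $-\frac12$ does the opposite, and the small run is an equilibrium exactly
when $\Pr(s_j=-\frac12\mid s_i=\frac12)\le\frac12$.

Two features of the example are general. First, the two actions obey the same
incentive constraint: disagreement must be unlikely enough. Second, a single
off-diagonal conditional probability can decide whether a strategy is an
equilibrium. With the marginal fixed, a CAD increase says that all of these
probabilities weakly fall. The first feature then gives sufficiency, and the
second gives necessity.

Our first result, Theorem~\ref{thm:private}, is BDK's Theorem~1. For
exchangeable distributions on a finite type space with a common marginal, it
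equates a CAD increase with each of three properties of all affine
private-value coordination games: the set of symmetric pure equilibria expands,
maximal participation weakly rises, and minimal participation weakly falls. BDK
first restate the order through expected counts of players, and then build one
game for the maximum and another for the minimum. We use one incentive
constraint and one construction. The common marginal is a standing convention in
BDK that their statement of the theorem does not repeat. We make it explicit
because the claim about equilibrium sets is false without it
(Remark~\ref{rem:marginals}).

The saving is larger for our second result, Theorem~\ref{thm:common}, which is
BDK's Theorem~2. It concerns cutoff equilibria of affine common-value games,
with marginals fixed in each state, and its converse assumes affinely
independent posteriors. BDK prove a separation lemma, add a strategic term that
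is small enough to preserve the separation, and carry out the construction once
for upper and once for lower contour sets. We observe that affine independence
lets us assign each signal any interim payoff we like. The private-value test
then applies as it stands, and all three devices become unnecessary.

The proofs use no outside result beyond elementary linear algebra. Our test
games also satisfy BDK's requirement that distinct types, or distinct states,
have distinct payoffs.

\subsection{Related Literature}

The closest work is BDK, whose proofs are the only earlier ones we know. The
orders and both theorems are theirs. So are the intuition that similarity makes
a player expect more company, and the plan of proving necessity with a game in
which every type but one has a dominant action. Our contribution is the shorter
execution. The bivariate CAD order goes back to \citet{Meyer}, and
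\citet{BDKb} apply it to collective action. Comparisons of information
structures through their equilibrium sets appear in \citet{Gossner} and
\citet{BM}.

The tools we use are familiar from other settings. \citet{MSY} describe best
responses in binary-action games by type-dependent thresholds on beliefs.
\citet{Morris} describes equilibria of network coordination games by the share
of a player's neighbors who belong to her own group, and our disagreement
constraint is an incomplete-information counterpart. Using linearly independent
beliefs to prescribe interim payoffs is the full-rank argument of \citet{CM}.
BDK also pass through linear independence when proving their separation lemma.

\section{Notions of Similarity and Disagreement}\label{sec:orders}

There are $N\ge2$ players and a finite set $\SSet$ of types, also called
signals. An information structure is an exchangeable distribution $\HH$ on
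$\SSet^N$. We write $\HH(K)$ for the probability that a given player's type
lies in $K\subseteq\SSet$, and $\HH_s(K)$ for that probability conditional on
another player having type $s$. Every type has positive probability, so that
these beliefs are defined.

A strategy is a map $\sigma:\SSet\to\{0,1\}$. Its participation set, and its
\emph{disagreement set} at $s$, are
\[
P(\sigma):=\{t:\sigma(t)=1\},\qquad D(\sigma,s):=\{t:\sigma(t)\ne\sigma(s)\}.
\]

\subsection{The CAD order}

\begin{definition}[\textbf{CAD}]
$\F\cad\G$ if $\F$ and $\G$ have the same marginal and, for every $s$, we have
$\F_s(s)\ge\G_s(s)$ and $\F_s(t)\le\G_s(t)$ for all $t\ne s$.
\end{definition}

Since beliefs sum to one, the inequality at $s$ follows from those at $t\neq s$.

\subsection{The contour-set CAD order}

Suppose now that $\SSet$ is totally ordered. Its contour sets are the sets
$\{t:t\ge x\}$ and $\{t:t\le x\}$ for $x\in\SSet$. A strategy is a
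\emph{cutoff strategy} if $P(\sigma)=\{t:t\ge x\}$ for some
$x\in\SSet$.\footnote{One may also count ``never act'' as a cutoff strategy.
Its disagreement sets are empty, and no argument below changes.}

\begin{definition}[\textbf{Contour-set CAD}]
$\F\ccad\G$ if $\F$ and $\G$ have the same marginal and $\F_s(K)\ge\G_s(K)$ for
every $s$ and every contour set $K$ that contains $s$.
\end{definition}

As $\sigma$ ranges over the cutoff strategies, $\SSet\setminus D(\sigma,s)$
ranges over exactly the contour sets that contain $s$. Given equal marginals,
$\F\ccad\G$ therefore says that
\begin{equation}\label{eq:ccad}
\F_s(D(\sigma,s))\le\G_s(D(\sigma,s))
\quad\text{for every $s$ and every cutoff strategy $\sigma$.}
\end{equation}

\section{CAD Similarity and Coordination}

\subsection{Private-value coordination games}

Players choose simultaneously between action $1$ and action $0$. When $A$ of
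her opponents choose $1$, a player of type $s$ gains
\[
d(A,s)=\alpha(s)+\beta(s)h(A)
\]
by choosing $1$ instead of $0$. Here $\beta\ge0$ and $h$ is nondecreasing. The
game is \emph{affine} if $h$ is affine. As in BDK, types must be payoff
relevant: $d(\cdot,s)\ne d(\cdot,t)$ whenever $s\ne t$. This holds in
particular when $\alpha$ is injective.

\subsection*{\small Equilibrium}

A strategy $\sigma$ is an equilibrium if $\sigma(s)$ is a best response for
every type $s$ when all opponents use $\sigma$. Let $\Eq(\Gamma,\HH)$ be the
set of these symmetric pure equilibria of the game $\Gamma$ under $\HH$.
Maximal and minimal participation are
\[
\V(\Gamma,\HH):=\max_{\sigma\in\Eq(\Gamma,\HH)}\HH(P(\sigma)),\qquad
\U(\Gamma,\HH):=\min_{\sigma\in\Eq(\Gamma,\HH)}\HH(P(\sigma)).
\]
Throughout we set $\max\emptyset=0$ and $\min\emptyset=1$.\footnote{This is
BDK's convention for cutoff equilibria, and only there can it matter. Best
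responses are monotone in the opponents' strategy, so iterating them from
``always act'' reaches a symmetric pure equilibrium.}

\subsection{CAD and the equilibrium set}

\begin{theorem}[BDK, Theorem 1]\label{thm:private}
Let $\F$ and $\G$ be information structures with the same marginal. Then these
four statements are equivalent, where $\Gamma$ ranges over the affine
private-value coordination games.
\begin{enumerate}
\item $\F\cad\G$.
\item $\Eq(\Gamma,\F)\supseteq\Eq(\Gamma,\G)$ for every $\Gamma$.
\item $\V(\Gamma,\F)\ge\V(\Gamma,\G)$ for every $\Gamma$.
\item $\U(\Gamma,\F)\le\U(\Gamma,\G)$ for every $\Gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:private}. As in the example, a type's gain
from following $\sigma$ is her gain under unanimity, less a multiple of the
probability of disagreement. A CAD increase weakly lowers that probability. If
instead some $\F_s(t)$ exceeds $\G_s(t)$ with $t\ne s$, we let $t$ be the only
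type who disagrees with $s$, and we place the tolerance of $s$ for disagreement
between the two numbers. Nothing in this test depends on which action $s$ is
meant to take, so it handles the maximum and the minimum together.

\begin{remark}\label{rem:marginals}
Statements (1), (3) and (4) are equivalent even if equal marginals are not
assumed, because each of them implies equal marginals. For (1) this is part of
the definition. For (3) and (4), take $\beta\equiv0$ and an injective $\alpha$
that is positive on $K$ and negative elsewhere. The only equilibrium has
participation set $K$. Applying either statement to $K$ and to its complement
gives $\F(K)=\G(K)$. Statement (2) does need the assumption. If all players
always share one type under both $\F$ and $\G$, but the marginals differ, then
$\F_s=\G_s$ for every $s$. So (2) holds while (1) fails.
\end{remark}

\subsection{Common-value coordination games}

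Now let payoffs depend on a state $\theta$, drawn from a finite set $\Theta$
according to a full-support prior. In an \emph{affine common-value coordination
game}, the gain from action $1$ is
\[
d(A,\theta)=\alpha(\theta)+\beta(\theta)h(A),
\]
with $\beta\ge0$ and $h$ affine and nondecreasing. States must be payoff
relevant: $d(\cdot,\theta)\ne d(\cdot,\theta')$ whenever $\theta\neq\theta'$.

An information structure is now a family $\HH=(\HH^\theta)_{\theta\in\Theta}$
of exchangeable signal distributions, and $\SSet$ is totally ordered. Each
signal $s$ has positive ex ante probability $\HH(s)$ and induces a posterior
$\mu_s$ on $\Theta$. A signal may be impossible in some states. The belief
$\HH^\theta_s$ is defined when $\mu_s(\theta)>0$, and all comparisons and sums
are restricted to such pairs. We write $\Eq^c$, $\V^c$ and $\U^c$ for the set
of cutoff equilibria and for their maximal and minimal ex ante participation.

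\begin{definition}[\textbf{Affine independence}]
The posteriors are affinely independent if $\sum_s\lambda_s\mu_s=0$ and
$\sum_s\lambda_s=0$ together force $\lambda=0$.
\end{definition}

Each $\mu_s$ sums to one, so the first equation implies the second. Affinely
independent posteriors are thus \emph{linearly} independent, and the matrix with
rows $\mu_s$ has full row rank. Hence
\begin{equation}\label{eq:onto}
\alpha\longmapsto\big(\E[\alpha(\theta)\mid s]\big)_{s\in\SSet}
\quad\text{maps $\R^\Theta$ onto $\R^{\SSet}$.}
\end{equation}

\subsection{Contour-set CAD and cutoff equilibria}

\begin{theorem}[BDK, Theorem 2]\label{thm:common}
Let $\F^\theta$ and $\G^\theta$ have the same marginal for each $\theta$.
Consider the following statements, where $\Gamma$ ranges over the affine
common-value coordination games.
\begin{enumerate}
\item[(a)] $\F^\theta\ccad\G^\theta$ for every $\theta$.\footnote{BDK require
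this only in states where $\F^\theta\ne\G^\theta$. The two conditions coincide
because the order is reflexive.}
\item[(b)] $\Eq^c(\Gamma,\F)\supseteq\Eq^c(\Gamma,\G)$ for every $\Gamma$.
\item[(c)] $\V^c(\Gamma,\F)\ge\V^c(\Gamma,\G)$ and
$\U^c(\Gamma,\F)\le\U^c(\Gamma,\G)$ for every $\Gamma$.
\end{enumerate}
Then $(a)\Rightarrow(b)\Rightarrow(c)$. If the posteriors are affinely
independent, all three are equivalent.
\end{theorem}

The proof is in Appendix~\ref{app:common}. By \eqref{eq:onto}, we can still set
each signal's gain under unanimity at will, which is all that the earlier test
requires. The one difference is that exchanging the two actions turns a
nonconstant cutoff strategy into a non-cutoff one. The test therefore
contradicts only one of the two inequalities in (c), which is why they appear
together.

\section{Applications}

The same test proves two further characterizations from BDK. The proofs are in
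Appendix~\ref{app:applications}.

\subsection{Games that are not affine}

For private-value information structures with the same marginal, write
$\F\scad\G$ if the following holds for every $s$ and every $K\ni s$.
Conditional on a player's type being $s$, the number of her opponents with types
in $K$ is larger under $\F$ than under $\G$ in the sense of first-order
stochastic dominance. BDK's Theorem~3 is the equivalence with statement (2) in
the next result.

\begin{proposition}\label{prop:strong}
Let $\F$ and $\G$ have the same marginal. Then $\F\scad\G$ is equivalent to each
of statements (2), (3) and (4) of Theorem~\ref{thm:private}, with $\Gamma$
ranging over all private-value coordination games.
\end{proposition}

\subsection{Separable games}

An affine common-value game is \emph{separable} if $\beta$ is constant. Let
$\bar\HH$ be the ex ante distribution of signal profiles under $\HH$.

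\begin{proposition}\label{prop:separable}
Let $\F^\theta$ and $\G^\theta$ have the same marginal for each $\theta$. If
$\bar\F\ccad\bar\G$, then $\Eq^c(\Gamma,\F)\supseteq\Eq^c(\Gamma,\G)$ for every
separable $\Gamma$. The converse holds if the posteriors are affinely
independent.
\end{proposition}

\appendix

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:private}}\label{app:private}

Fix a game and a strategy $\sigma$. Put $b(s):=d(N-1,s)-d(0,s)\ge0$, and let
\[
c(s):=\begin{cases} d(N-1,s)&\text{if }\sigma(s)=1,\\
-d(0,s)&\text{if }\sigma(s)=0\end{cases}
\]
be the advantage of action $\sigma(s)$ when all opponents take it too. If a
fraction $z$ of the opponents take the other action, the advantage is
$c(s)-b(s)z$, because $d$ is affine in $A$. When the opponents follow $\sigma$,
type $s$ expects $z$ to be $\HH_s(D(\sigma,s))$. Hence
\begin{equation}\label{eq:IC}
\sigma\in\Eq(\Gamma,\HH)\iff c(s)\ge b(s)\,\HH_s(D(\sigma,s))
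\quad\text{for all }s.
\end{equation}

\medskip\noindent\textbf{Step 1: $(1)\Rightarrow(2)\Rightarrow(3),(4)$.}
Since $s\notin D(\sigma,s)$, statement (1) gives
$\F_s(D(\sigma,s))\le\G_s(D(\sigma,s))$. So (2) follows from \eqref{eq:IC}. A
strategy has the same participation under $\F$ and $\G$, so (2) implies (3) and
(4).

\medskip\noindent\textbf{Step 2: If (1) fails, so do (3) and (4).}
There are $s\ne t$ with $\F_s(t)>\G_s(t)$. Let $\sigma$ be either of the two
strategies with $D(\sigma,s)=\{t\}$. Take $\beta\equiv1$ and $h(A)=A/(N-1)$, so
that $b\equiv1$ and each $c(r)$ is $\alpha(r)+1$ or $-\alpha(r)$. Choose an
injective $\alpha$ with
\[
\G_s(t)<c(s)<\F_s(t),\qquad c(r)>1\quad\text{for all }r\ne s.
\]
Since $z\le1$, the action $\sigma(r)$ is strictly dominant for each $r\ne s$. By
\eqref{eq:IC}, $\sigma$ is an equilibrium under $\G$ but not under $\F$. The only
possible equilibrium under $\F$ is therefore $\sigma$ with the action of $s$
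reversed. Writing $m$ for the common marginal, we obtain
\begin{equation}\label{eq:flip}
\begin{aligned}
\sigma(s)=1&\implies
\V(\Gamma,\F)\le m(P(\sigma))-m(s)<m(P(\sigma))\le\V(\Gamma,\G),\\
\sigma(s)=0&\implies
\U(\Gamma,\F)\ge m(P(\sigma))+m(s)>m(P(\sigma))\ge\U(\Gamma,\G).
\end{aligned}
\end{equation}
One choice of $\sigma$ violates (3), and the other violates (4). \qed

\subsection{Proof of Theorem~\ref{thm:common}}\label{app:common}

The posteriors $\mu_s$ are the same under $\F$ and $\G$. Fix a game and a
strategy $\sigma$. Put $b(\theta):=d(N-1,\theta)-d(0,\theta)\ge0$, and let
$c(s)$ be $\E[d(N-1,\theta)\mid s]$ if $\sigma(s)=1$ and
$-\E[d(0,\theta)\mid s]$ if $\sigma(s)=0$. Averaging the calculation behind
\eqref{eq:IC} over states, we find that $\sigma$ is an equilibrium under $\HH$
if and only if
\begin{equation}\label{eq:IC2}
c(s)\ge\sum_\theta\mu_s(\theta)\,b(\theta)\,\HH^\theta_s(D(\sigma,s))
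\quad\text{for all }s.
\end{equation}

\medskip\noindent\textbf{Step 1: $(a)\Rightarrow(b)\Rightarrow(c)$.}
If (a) holds and $\sigma$ is a cutoff strategy, then by \eqref{eq:ccad} the
right side of \eqref{eq:IC2} is weakly smaller under $\F$ than under $\G$. This
gives (b), and (c) follows because the marginals agree.

\medskip\noindent\textbf{Step 2: Under affine independence, if (a) fails, so
does (c).}
By \eqref{eq:ccad}, there are a state $\theta^*$, a signal $s$ with
$\mu_s(\theta^*)>0$, and a cutoff strategy $\sigma$ such that
$\F^{\theta^*}_s(D)>\G^{\theta^*}_s(D)$, where $D:=D(\sigma,s)$. Take
$\beta=\one_{\{\theta^*\}}$ and $h(A)=A/(N-1)$, so that $b=\beta$ and each
$c(r)$ is $\E[\alpha(\theta)\mid r]+\mu_r(\theta^*)$ or
$-\E[\alpha(\theta)\mid r]$. By \eqref{eq:onto}, some $\alpha$ satisfies
\[
\mu_s(\theta^*)\,\G^{\theta^*}_s(D)<c(s)<\mu_s(\theta^*)\,\F^{\theta^*}_s(D),
\qquad c(r)>1\quad\text{for all }r\ne s.
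\]
These inequalities are strict, so after a small perturbation $\alpha$ is also
injective.

Since $b(\theta)z\le1$, each signal $r\ne s$ strictly prefers $\sigma(r)$
whatever the opponents do. By \eqref{eq:IC2}, $\sigma$ is a cutoff equilibrium
under $\G$ and is not an equilibrium under $\F$. The only possible equilibrium
under $\F$ is again $\sigma$ with the action of $s$ reversed. So
\eqref{eq:flip} holds for $\V^c$ and $\U^c$, with $m$ the ex ante marginal. This
includes the case $\Eq^c(\Gamma,\F)=\emptyset$, by the conventions
$\max\emptyset=0$ and $\min\emptyset=1$. Either value of $\sigma(s)$ violates
(c). \qed

\subsection{Proofs of Propositions~\ref{prop:strong}
and~\ref{prop:separable}}\label{app:applications}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
For $D\not\ni s$, let $Z$ count the opponents with types in $D$. Taking
complements, $\F\scad\G$ says that every such $Z$ is stochastically smaller
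under $\F$, conditional on $s$. When the opponents follow $\sigma$ and
$D=D(\sigma,s)$, the advantage of $\sigma(s)$ is nonincreasing in $Z$. So
$\F\scad\G$ implies (2), and hence (3) and (4).

Otherwise there are $s$, $D\not\ni s$ and $k\in\{1,\dots,N-1\}$ with
$\Pr_\G(Z\ge k\mid s)<\Pr_\F(Z\ge k\mid s)$. Let $\sigma$ be either strategy
with $D(\sigma,s)=D$. Take $\beta\equiv1$, with $h(A)=\one\{A\ge k\}$ if
$\sigma(s)=0$ and $h(A)=\one\{A\ge N-k\}$ if $\sigma(s)=1$. Define $c$ as in
Appendix~\ref{app:private}. Against $\sigma$, the advantage of $\sigma(s)$ for
type $s$ is $c(s)-\one\{Z\ge k\}$. Against any strategies, the advantage of
$\sigma(r)$ for type $r$ is at least $c(r)-1$. Choose an injective $\alpha$ that
puts $c(s)$ strictly between the two probabilities and makes $c(r)>1$ for
$r\neq s$. Then \eqref{eq:flip} follows as before, so (3) and (4) both fail.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separable}]
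With $b$ constant, the right side of \eqref{eq:IC2} equals
$b\,\bar\HH_s(D(\sigma,s))$, so the first claim follows from \eqref{eq:ccad}. If
$\bar\F\ccad\bar\G$ fails, choose $s$ and a cutoff strategy $\sigma$ with
$\bar\G_s(D(\sigma,s))<\bar\F_s(D(\sigma,s))$. Take $\beta\equiv1$ and
$h(A)=A/(N-1)$. By \eqref{eq:onto} and a small perturbation, some injective
$\alpha$ puts $c(s)$ strictly between these two numbers and makes $c(r)>1$ for
$r\ne s$. By \eqref{eq:IC2}, $\sigma$ is an equilibrium under $\G$ but not under
$\F$.
\end{proof}

\end{document}
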